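# Minimax Rates for Interactive Decision Making with High Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimax regret of interactive decision making over a general model class $\mathcal M$. Known upper and lower bounds both involve the decision-estimation coefficient (DEC), but they evaluate it at squared radii that differ by a factor of at least $\ln|\mathcal M|$, or $\ln|\Pi|$ for a convex class with decision set $\Pi$. We close this gap at high confidence. Assume bounded likelihood ratios and a polynomial growth condition on the DEC. Then the minimax regret over $T$ rounds at error probability $\delta$ is $T\operatorname{dec}(\ln(1/\delta)/T)$, up to constant factors and an additive $\sqrt{T\ln(1/\delta)}$. This holds for finite classes once $\delta\le1/|\mathcal M|$, and for convex classes once $\delta\le1/|\Pi|$. For the task of finding a correct answer on a fixed budget, we show that the DEC determines the high-confidence sample complexity up to a factor $(\ln\ln|\mathcal M|)^2$, and that this factor cannot be improved.

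## 1 Introduction

A learner interacts for $T$ rounds with an unknown model $M$ from a known class $\mathcal M$. In round $t$ it selects a decision $\pi_t\in\Pi$, observes $o_t\in\mathcal O$ drawn from the distribution $M(\pi_t)$, and receives the reward $r_t=r(\pi_t,o_t)\in[0,1]$, where $r$ is a known function. This framework of Foster et al. (2021) includes structured bandits and episodic reinforcement learning. Let $f^M(\pi)$ be the mean reward, $f^M_*=\max_\pi f^M(\pi)$ and $g^M(\pi)=f^M_*-f^M(\pi)$. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^Tg^M(\pi_t).$$
Our object of study is the minimax regret $R_T^*(\delta)$. It is the infimum of all $R$ for which some algorithm achieves $\mathbb P_M(\mathrm{Reg}_T>R)\le\delta$ for every $M\in\mathcal M$.

The main candidate for a general formula is the constrained DEC of Foster, Golowich and Han (2023). For a distribution $p$ on $\Pi$, write $f^M(p)$ and $g^M(p)$ for averages under $p$, and let
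$$d_p^2(M,Q)=\sum_\pi p(\pi)H^2\big(M(\pi),Q(\pi)\big),\qquad H^2(P,P')=\sum_o\Big(\sqrt{P(o)}-\sqrt{P'(o)}\Big)^2 .$$
The DEC at squared radius $\rho$ is
$$\operatorname{dec}(\rho)=\sup_{Q\in\operatorname{co}(\mathcal M)}\ \inf_p\ \sup\big\{g^M(p):M\in\mathcal M\cup\{Q\},\ d_p^2(M,Q)\le\rho\big\}.$$
Under regularity conditions, and ignoring logarithmic factors in $T$, they place the minimax expected regret between
$$T\operatorname{dec}\Big(\frac1T\Big)\qquad\text{and}\qquad T\operatorname{dec}\Big(\frac{\ln|\mathcal M|}T\Big).\tag{1}$$
For convex classes, $\ln|\mathcal M|$ can be replaced by $\ln|\Pi|$ or by the logarithm of a fractional covering number (Foster et al., 2022; Chen et al., 2024). Bringing the two sides together is a recurring question in this literature.

At constant confidence, neither side is always right. For $K$-armed bandits, the DEC is of order $\sqrt{K\rho}$ and the regret is of order $\sqrt{KT}$ (Audibert and Bubeck, 2009). With $K$ decisions and full information, the DEC is of order $\sqrt\rho$ but the regret is of order $\sqrt{T\ln K}$. As $\delta$ decreases, the known bounds move further apart, because the radius in the upper bounds grows with $\ln(1/\delta)$ and the radius in the lower bounds does not.

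The same issue arises for pure exploration. There each model has a nonempty set of correct answers, for example its nearly optimal decisions. Let $T^*(\delta)$ be the smallest fixed number of rounds after which some algorithm answers correctly with probability at least $1-\delta$ under every model. The role of the DEC is played by the critical radius
$$\rho^*=\sup\Big\{\rho:\ \forall Q\in\operatorname{co}(\mathcal M)\ \ \exists p,a\ \text{ such that $a$ is correct for all $M\in\mathcal M$ with } d_p^2(M,Q)\le\rho\Big\}.\tag{2}$$
If answers are distributions on $\Pi$ and $a$ is correct when $g^M(a)\le\Delta$, then $\rho^*$ is the radius at which the PAC version of the DEC crosses $\Delta$. The best general upper bound we know of comes from the algorithm of Foster, Golowich and Han (2023). It is of order $\ln(1/\delta)\ln(|\mathcal M|/\delta)/\rho^*$, which is quadratic in $\ln(1/\delta)$.

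**Main Results.** Let $N$ be the least integer such that, for every $v$, the set
$$\mathcal M_v=\{M\in\mathcal M:f_*^M\ge v\}$$
is a union of at most $N$ convex sets. Then $N\le|\mathcal M|$. If $\mathcal M$ is convex, then also $N\le|\Pi|$. Our lower bounds assume that, for some $\kappa\ge1$,
$$M(o\mid\pi)\le e^\kappa M'(o\mid\pi)\qquad\text{for all }M,M'\in\mathcal M,\ \pi,\ o.\tag{3}$$
Under (3) and a growth condition on the DEC, we prove that
$$R_T^*(\delta)+\sqrt{T\ln(1/\delta)}\ \asymp\ T\operatorname{dec}\Big(\frac{\ln(1/\delta)}T\Big)+\sqrt{T\ln(1/\delta)}\qquad\text{for all }\delta\le\min\{1/N,e^{-3\kappa}\}.\tag{4}$$
The constants depend only on $\kappa$ and the growth condition. For example, (4) covers convex classes with at most $T$ decisions at the customary level $\delta=1/T$.

Both directions of (4) improve on earlier bounds. The lower bound enlarges the radius from $1/T$ to $\ln(1/\delta)/T$, and it does not require $\delta\le1/N$. The upper bound removes the logarithmic factors in $T$ from the bounds of Foster, Golowich and Han (2023) and Chen et al. (2024).

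For pure exploration with a finite class satisfying (3), and for $\delta\le|\mathcal M|^{-4\kappa}$, we prove that
$$\frac{\ln(1/\delta)}{72\kappa\rho^*}\ \le\ T^*(\delta)\ \le\ C\ln^2\big(2+\ln|\mathcal M|\big)\,\frac{\ln(1/\delta)}{\rho^*}.\tag{5}$$
No growth condition is needed here. We also construct arbitrarily large classes for which the right-hand side of (5) is the true order.

**Further Related Work.** Ma, Verchand and Samworth (2024) develop lower bounds for minimax quantiles, and Bongole et al. (2026) give such bounds for interactive problems. Gerchinovitz and Lattimore (2016) prove high-probability lower bounds for adversarial bandits. Di et al. (2026) show that a gap of $\ln|\Pi|$ between an offline DEC and the minimax risk is tight for convex classes. In pure exploration, Degenne and Koolen (2019) find the asymptotic complexity for bandits with several correct answers when the learner may stop at a random time. Komiyama, Tsuchiya and Honda (2022) study error exponents for best arm identification on a fixed budget.

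The squared logarithm in (5) is related to the problem of finding a biased coin in an infinite supply. For that problem, Grossman and Moshkovitz (2016) give an algorithm with sliding thresholds, and Gong and Sellke (2023) prove that the optimal error probability after $n$ tosses is $\exp(-\Theta(n/\ln^2n))$. We use ideas from both papers.

**Outline.** Section 2 contains the upper bounds and Section 3 the lower bounds. Section 4 discusses what remains open. The lemmas are proved in the appendices.

**Notation.** We take $\Pi$ and $\mathcal O$ to be finite and $\mathcal M$ to be closed. Their sizes enter the bounds only where shown. We write $L=\ln(1/\delta)$ and assume $\delta\le1/e$. The letter $C$ denotes absolute constants. The function $d_p$ is a pseudometric with $d_p^2\le2$. Since total variation is at most $H$,
$$|f^M(p)-f^Q(p)|\le d_p(M,Q).\tag{6}$$
For $\beta\in[1/2,1)$ we define
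$$D(\rho)=\operatorname{dec}(\rho)+\sqrt\rho,\qquad D_\beta(\rho)=\sup_{\lambda\ge1}\lambda^{-\beta}D(\lambda\rho).$$
For pure exploration we assume that $\mathcal M$ is finite, that $\rho^*>0$, and that no answer is correct for all models. The last assumption gives $\rho^*\le2$.

## 2 Upper Bounds

The results in this section do not use assumption (3). We begin with the regret.

**Theorem 1.** *Suppose that $N<\infty$. For every $\beta\in[1/2,1)$,*
$$R_T^*(\delta)\le\frac{C}{(1-\beta)^2}\;T\,D_\beta\Big(\frac{\ln(N/\delta)}T\Big).$$

The envelope $D_\beta$ is of the same order as $D$ whenever $D$ grows at most like the power $\beta$. Growth conditions of this kind also appear in the earlier upper bounds.

For pure exploration, we replace the extra factor $\ln(1/\delta)$ in the earlier bound by a doubly logarithmic factor, which stays bounded as $\delta\to0$.

**Theorem 2.** *Let $K=\lceil8\ln(2\min\{|\mathcal M|,1/\delta\})\rceil$. Then*
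$$T^*(\delta)\le C(\ln K)^2\,\frac{\ln(|\mathcal M|/\delta)}{\rho^*}.$$

The obstacle in proving Theorem 1 is that the DEC says nothing about the regret under models outside the Hellinger ball. The next lemma shows that the obstacle disappears if we compete with a fixed target value $v$ instead of $f_*^M$.

**Lemma 3.** *Suppose that $D(x)\le\Gamma x$ for all $x\ge\rho$, where $\rho>0$, and that $\mathcal M_v\neq\emptyset$. For every $Q\in\operatorname{co}(\mathcal M)$ there is a $p$ such that*
$$v-f^M(p)\le6\Gamma\big(\rho+d_p^2(M,Q)\big)\qquad\text{for all }M\in\mathcal M_v.$$

An inequality of this form can be turned into an algorithm by exploration by optimization (Lattimore and Szepesvári, 2020; Lattimore and György, 2021). We need a variant of the high-probability guarantee of Foster et al. (2022). Related guarantees for unions of convex sets appear in Chen and Rakhlin (2025) and Liu, Wei and Zimmert (2025). From here on, $p_t$ denotes the conditional distribution of $\pi_t$ given the past.

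**Lemma 4.** *Let $\mathcal C$ be a nonempty union of at most $N$ convex sets of models, and let $\alpha,\gamma>0$. Suppose that for every $Q\in\operatorname{co}(\mathcal C)$ some $p$ satisfies $v-f^M(p)\le\alpha+\gamma d_p^2(M,Q)$ for all $M\in\mathcal C$. Then there is an algorithm such that, for every $M\in\mathcal C$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$\sum_{s\le t}\big(v-f^M(p_s)\big)\le\alpha t+8\gamma\big(\ln N+2\ln(1/\eta)\big)\qquad\text{for all }t.$$

Theorem 2 uses a standard estimation bound; see Foster et al. (2021).

**Lemma 5.** *Let $\mathcal M$ be finite, and let $\widehat M_t\in\operatorname{co}(\mathcal M)$ be the posterior mean before round $t$ under the uniform prior. For every algorithm and every true model $M\in\mathcal M$, with probability at least $1-\eta$,*
$$\sum_td_{p_t}^2(M,\widehat M_t)\le\ln|\mathcal M|+2\ln(1/\eta).$$

### 2.1 Proof of Theorem 1

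We maintain an upper bound on the optimal value and lower it whenever a target just below it turns out to be unattainable.

Let $\ell=\ln(N/\delta)\ge1$ and $A=D_\beta(\ell/T)(T/\ell)^\beta$. Then $D(x)\le Ax^\beta$ for all $x\ge\ell/T$. Let $I=\lceil\log_2T\rceil$, and for $i=0,\dots,I$ define
$$n_i=2^i,\qquad\ell_i=5(I-i+1)\ell,\qquad\rho_i=\ell_i/n_i,$$
$$\eta_i=Ne^{-\ell_i},\qquad u_i=103A\rho_i^\beta,\qquad B_i=n_iu_i .$$
These parameters satisfy
$$\rho_i\ge\ell/T,\qquad u_{i-1}\le4u_i,\qquad B_i\ge103\sqrt{n_i\ell_i},\qquad\eta_i\le\delta e^{-4(I-i+1)}.\tag{7}$$

**The algorithm.** Start with $U=1$ and proceed through epochs $i=0,\dots,I$. An epoch consists of runs. A run in epoch $i$ sets $v=U-u_i$ and starts a fresh copy of the algorithm of Lemma 4, with
$$\mathcal C=\mathcal M_v,\qquad\gamma=6A\rho_i^{\beta-1},\qquad\alpha=\gamma\rho_i .$$
Lemma 3 with $\Gamma=A\rho_i^{\beta-1}$ verifies the hypothesis of Lemma 4.

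The run *aborts* as soon as the sum of $v-r_t$ over its rounds exceeds $B_i$. It aborts immediately if $\mathcal M_v$ is empty. After an abort we set $U=v$ and begin another run in the same epoch. A run that lasts $n_i$ rounds without aborting is *completed*, and this ends the epoch.

Every epoch ends, because runs with $v\le0$ never abort. Since $n_I\ge T$, the epochs cover the horizon. For the analysis we let the algorithm continue until epoch $I$ has ended.

**Faulty runs.** Fix the true model $M$ and abbreviate $f_*=f_*^M$. Call a run in epoch $i$ *faulty* if it aborts although $v\le f_*$, or if it is completed although $v>f_*+2u_i$. We show that, given the past, a run is faulty with probability at most $2\eta_i$.

Suppose first that $v\le f_*$. By Lemma 4, with probability at least $1-\eta_i$, all partial sums of $v-f^M(p_t)$ within the run are at most
$$\alpha n_i+16\gamma\ell_i=102\,n_iA\rho_i^\beta .$$
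By the maximal Azuma–Hoeffding inequality, with probability at least $1-e^{-2\ell_i}\ge1-\eta_i$, all partial sums of $f^M(p_t)-r_t$ are at most $\sqrt{n_i\ell_i}\le n_iA\rho_i^\beta$. When both events hold, the run does not abort.

Now suppose that $v>f_*+2u_i$. Completion requires a total reward of at least $n_iv-B_i>n_if_*+B_i$. By Azuma–Hoeffding and (7), this has probability at most $\eta_i$.

**The number of runs.** As long as no run has been faulty, we have $U\ge f_*$. Moreover, at the start of epoch $i\ge1$ the preceding completed run gives
$$U\le f_*+3u_{i-1}\le f_*+12u_i .$$
The bound $U\le f_*+12u_i$ also holds for $i=0$, since $u_0\ge1$. Each abort that is not faulty lowers $U$ by $u_i$ and leaves it strictly above $f_*$, so an epoch has at most 11 of them.

The first faulty run, if there is one, is therefore among the first 12 runs of its epoch. By (7), the probability that there is one is at most
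$$24\sum_i\eta_i\le24\delta\sum_{k\ge1}e^{-4k}\le\delta/2 .$$

**The regret.** Suppose that no run is faulty. Over any initial part of a run in epoch $i$, the sum of $v-r_t$ is at most $B_i+1$. Since $f_*-v\le u_i$, the sum of $f_*-r_t$ is at most $2B_i+1\le3B_i$. With at most 12 runs per epoch, we obtain
$$\sum_{t\le T}(f_*-r_t)\le36\sum_iB_i\le CAT^{1-\beta}\ell^\beta\sum_{k\ge0}(k+1)2^{-(1-\beta)k}\le\frac{4C}{(1-\beta)^2}\,TD_\beta(\ell/T).$$
Finally,
$$\sum_{t\le T}\big(r_t-f^M(\pi_t)\big)\le\sqrt{T\ell}\le TD_\beta(\ell/T),$$
except with probability $e^{-2\ell}\le\delta/2$. Adding the last two displays proves the theorem. ∎

### 2.2 Proof of Theorem 2

As in Foster, Golowich and Han (2023), we first generate candidates and then verify them. The saving comes from the verification, which uses the sliding thresholds of Grossman and Moshkovitz (2016) on a short list.

Let $\rho=\rho^*/2\le1$, $\sigma=\sqrt\rho$ and $B=\ln|\mathcal M|+2\ln(2/\delta)$. We maintain the estimate $\widehat M_t$ of Lemma 5 throughout. For the true model $M$, call $d_{p_t}^2(M,\widehat M_t)$ the *cost* of round $t$. We work on the event that the total cost is at most $B$, which has probability at least $1-\delta/2$.

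**Generating candidates.** In each of the first $n=\lceil32B/\rho\rceil$ rounds, set $Q_t=\widehat M_t$. Take $(p_t,a_t)$ from (2) for this reference and the radius $\rho$, and play $p_t$. Call the candidate $(Q_t,p_t,a_t)$ *close* to a model $M'$ if $d_{p_t}(M',Q_t)\le\sigma/4$. A round whose candidate is not close to $M$ costs more than $\rho/16$. Hence more than half of the candidates are close to $M$.

**Shortening the list.** Draw $K$ candidates independently and uniformly. Fix any model to which at least half of all candidates are close. By Hoeffding's inequality, the probability that fewer than $K/4$ of the draws are close to it is at most $e^{-K/8}$.

If $1/\delta<|\mathcal M|$, we use this random list, and it fails for $M$ with probability at most $\delta/2$. Otherwise $|\mathcal M|e^{-K/8}\le1/2$, so some list works for all such models at once, and the learner selects one. In both cases we may assume from now on that at least $K/4$ entries are close to $M$.

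**Verifying an entry.** Define
$$b=\Big\lceil\frac{64B}{K\rho}\Big\rceil,\qquad J=\lceil\log_2K\rceil,\qquad m_j=2^jb,\qquad\theta_j=\sigma\Big(\frac12+\frac j{4J}\Big).$$
We examine the entries $(Q,p,a)$ one at a time, in stages $j=0,\dots,J$. Stage $j$ plays $p$ for $m_j$ new rounds and computes the average $x_j$ of $d_p(\widehat M_t,Q)$ over those rounds. If $x_j>\theta_j$, we reject the entry and move to the next one. If the entry passes stage $J$, we accept it and output $a$.

Let $x=d_p(M,Q)$. By the triangle inequality and Jensen's inequality,
$$\text{the cost of stage $j$ is at least }m_j(x_j-x)^2.\tag{8}$$

**Correctness.** By (8), rejecting a close entry costs more than $b\rho/16\ge4B/K$. So not all close entries can be rejected, and some entry is accepted. If that entry had $x>\sigma$, its last stage would cost more than $m_J\rho/16\ge Kb\rho/16>B$. Therefore $x\le\sigma$, and the answer is correct by the choice of $(p,a)$.

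**Duration.** Rejections at stage 0 use at most $Kb$ rounds in total. The accepted entry uses at most $2m_J\le4Kb$ rounds.

An entry rejected at stage $j\ge1$ uses fewer than $4m_{j-1}$ rounds and has $x_j-x_{j-1}>\sigma/(4J)$. Whatever the value of $x$, its last two stages cost at least
$$m_{j-1}\big((x_j-x)^2+(x_{j-1}-x)^2\big)\ge\frac{m_{j-1}\,\rho}{32J^2}.$$
All such entries together therefore use at most $128J^2B/\rho$ rounds.

Since $K\le5B$ and $\rho\le1$, we have $Kb\le69B/\rho$ and $n\le33B/\rho$. Thus, with probability at least $1-\delta$, the algorithm outputs a correct answer within $(378+128J^2)B/\rho$ rounds. Stopping it at that time proves the theorem. ∎

**Remark 6.** If every model has exactly one correct answer, the majority of $a_1,\dots,a_n$ is correct. The verification can then be skipped, and the factor $(\ln K)^2$ disappears.

## 3 Lower Bounds

We prove three lower bounds. The first two complement Theorems 1 and 2.

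**Theorem 7.** *Suppose that (3) holds and $\delta\le e^{-3\kappa}$. Then*
$$R_T^*(\delta)\ge\frac T2\operatorname{dec}\Big(\frac L{150\kappa T}\Big)-\sqrt{TL}.$$

**Theorem 8.** *Suppose that (3) holds. Then*
$$T^*(\delta)\ge\frac{L/\kappa-2\ln|\mathcal M|}{36\rho^*}.$$

Theorems 2 and 8 give (5). The third bound shows that the gap in (5) is a property of the DEC and not of our analysis.

**Theorem 9.** *There are arbitrarily large finite classes of Bernoulli bandits, with $\kappa=\ln3$, for which the task of finding a $1/4$-optimal arm has $\rho^*\ge1/128$ and*
$$T^*(\delta)\ge\frac{(\ln\ln|\mathcal M|)^2\,L}{500}\qquad\text{for all }\delta\le|\mathcal M|^{-5}.$$

### 3.1 Reduction to Weak Hypothesis Testing

Earlier DEC lower bounds keep the laws of two transcripts within a small constant Hellinger distance, which limits the squared radius to order $1/T$. To reach radius $L/T$, we show instead that a learner cannot reliably name even one model as false. This task is called *weak hypothesis testing* by van der Hoeven, Olkhovskaia and van Erven (2025), who use it for distribution estimation. We need an interactive version of their reduction.

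A *transcript* consists of all decisions and observations, together with the final answer if there is one. A *reference environment* draws $o_t$ from a distribution $Q_t\in\{M(\pi_t):M\in\mathcal M\}$ that may depend on the past and on $\pi_t$. A *weak test* $\Psi$ maps each transcript to a model, or abstains. It errs if it names the true model.

**Lemma 10.** *Suppose that (3) holds. Fix an algorithm and a reference environment. Let $\Psi$ be a weak test that can name at most $k$ different models, and that names one with probability at least $q$ in the reference environment. Suppose that*
$$\sum_{t\le T}H^2\big(Q_t,M(\pi_t)\big)\le B\qquad\text{whenever }\Psi=M.$$
*Then some $M\in\mathcal M$ satisfies*
$$\mathbb P_M(\Psi=M)\ge\big((q/k)^2e^{-9B}\big)^\kappa .$$

To obtain a reference environment from $Q\in\operatorname{co}(\mathcal M)$, let $\widetilde Q(\pi)$ be a point of $\{M(\pi):M\in\mathcal M\}$ nearest to $Q(\pi)$ in Hellinger distance. By the triangle inequality,
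$$H^2\big(\widetilde Q(\pi),M(\pi)\big)\le4H^2\big(Q(\pi),M(\pi)\big)\qquad\text{for all }M\in\mathcal M\text{ and all }\pi.\tag{9}$$

### 3.2 Minimax Lower Bound, Part I: Regret

*Proof of Theorem 7.* Let $\rho=L/(150\kappa T)$ and fix $Q\in\operatorname{co}(\mathcal M)$. Let $\Delta$ be the value of the infimum over $p$ in the definition of $\operatorname{dec}(\rho)$ for this $Q$. It suffices to prove that $R^*_T(\delta)\ge\Delta T/2-\sqrt{TL}$. This is trivial unless $\Delta\ge2\sqrt\rho$, which we now assume.

Run an arbitrary algorithm against $\widetilde Q$. We truncate its play according to its regret under $Q$, a device from the lower bounds of Foster, Golowich and Han (2023) and Glasgow and Rakhlin (2023). Let $\tau$ be the largest $t\in\{0,\dots,T\}$ with $\sum_{s\le t}g^Q(\pi_s)\le\Delta T/2$. Let $\pi_Q$ maximize $f^Q$, and define
$$p(\pi)=\frac1T\,\mathbb E\Big[\#\{t\le\tau:\pi_t=\pi\}+(T-\tau)\mathbf 1\{\pi=\pi_Q\}\Big].$$
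Then $g^Q(p)\le\Delta/2$. By the definition of $\Delta$ and compactness, some $M\in\mathcal M$ has $d_p^2(M,Q)\le\rho$ and $g^M(p)\ge\Delta$. By (6),
$$f^M_*-f^Q_*=g^M(p)-g^Q(p)+f^M(p)-f^Q(p)\ge\theta,\qquad\text{where }\theta=\Delta/2-\sqrt\rho\ge0 .$$

Let $E$ be the event that $\sum_{t\le\tau}H^2(Q(\pi_t),M(\pi_t))\le2\rho T$. It has probability at least $1/2$ by Markov's inequality. On $E$, by (6) and Cauchy–Schwarz,
$$\sum_{t\le T}g^M(\pi_t)\ge\tau\theta+\sum_{t\le\tau}g^Q(\pi_t)-T\sqrt{2\rho}\ge T\theta-1-T\sqrt{2\rho}\ge\frac{\Delta T}2-\sqrt{TL}.\tag{10}$$
The second inequality holds because either $\tau=T$ or $\sum_{t\le\tau}g^Q(\pi_t)>\Delta T/2-1$. The third uses $L\ge3$ and $\kappa\ge1$.

Whether $t\le\tau$ is determined by $\pi_1,\dots,\pi_t$. We may therefore use the reference environment that follows $\widetilde Q$ in rounds $t\le\tau$ and follows $M$ afterwards. This does not change the probability of $E$. Let $\Psi$ name $M$ on $E$ and abstain otherwise. By (9), Lemma 10 applies with $k=1$, $q=1/2$ and $B=8\rho T$, and gives
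$$\mathbb P_M(E)\ge\exp(-\kappa\ln4-0.48L)>\delta .$$
Together with (10), this proves the theorem. ∎

We can now state (4) precisely.

**Corollary 11.** *Suppose that (3) holds and $\delta\le\min\{1/N,e^{-3\kappa}\}$. Let $\rho=L/(150\kappa T)$, and suppose that $D_\beta(\rho)\le c_0D(\rho)$ for some $\beta\in[1/2,1)$. Then*
$$C_1\,TD(L/T)\le R_T^*(\delta)+\sqrt{TL}\le C_2\,TD(L/T),$$
*where $C_1,C_2>0$ depend only on $\kappa$, $\beta$ and $c_0$.*

*Proof.* By assumption, $D(\lambda\rho)\le c_0\lambda^\beta D(\rho)$ for all $\lambda\ge1$. Since $L\le\ln(N/\delta)\le2L$ and $D$ is nondecreasing,
$$D_\beta\big(\ln(N/\delta)/T\big)\le300\kappa c_0D(\rho)\le300\kappa c_0D(L/T).$$
Theorem 1 now gives the upper bound. For the lower bound, we have $D(L/T)\le150\kappa c_0D(\rho)$, and Theorem 7 gives $TD(\rho)\le3\big(R_T^*(\delta)+\sqrt{TL}\big)$. ∎

**Remark 12.** Assumption (3) can be dropped from Corollary 11, with $\ln3$ in place of $\kappa$, for every convex class of Bernoulli bandits that contains the model $M_0$ with all means equal to $1/2$. Indeed, the map $M\mapsto(M+M_0)/2$ sends the class into itself, halves $g^M$, and does not increase Hellinger distances. Its image therefore has at least half the DEC, and it satisfies (3) with $\kappa=\ln3$. Theorem 7 can be applied to this subclass.

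### 3.3 Minimax Lower Bound, Part II: $\ln(1/\delta)/\rho^*$

*Proof of Theorem 8.* Let $\rho>\rho^*$. By (2), there is a $Q$ such that every pair $(p,a)$ admits a model $M$ with $d_p^2(M,Q)\le\rho$ for which $a$ is wrong.

Run an algorithm with budget $T$ and error probability at most $\delta$ against $\widetilde Q$. Let $\Psi$ name such a model for the empirical distribution $p$ of $\pi_1,\dots,\pi_T$ and the algorithm's answer $a$. Whenever $\Psi$ names the true model, the algorithm is wrong. By (9), Lemma 10 applies with $k=|\mathcal M|$, $q=1$ and $B=4\rho T$, so
$$\delta\ge\big(|\mathcal M|^{-2}e^{-36\rho T}\big)^\kappa .$$
Rearranging and letting $\rho\downarrow\rho^*$ completes the proof. ∎

**Remark 13.** Theorem 8 needs some assumption like (3). Take a single decision, and for $j=1,\dots,n$ let $M_j$ be uniform on $\{1,\dots,n\}\setminus\{j\}$. Let the answer $a$ be wrong only for $M_a$. The uniform reference shows that $\rho^*\le2/n$. Yet returning the first observation is always correct, so $T^*(\delta)\le1$ for every $\delta$.

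### 3.4 Minimax Lower Bound, Part III: The Doubly Logarithmic Factor

Definition (2) only considers references that are constant in time. Following Gong and Sellke (2023), we now use a reference in which an arm slowly deteriorates as it is pulled.

*Proof of Theorem 9.* Let $J\ge12$ be an integer and take $K=J^22^J$ arms. Define the levels
$$\mu_j=\frac34-\frac j{2J},\qquad j=0,\dots,J.$$
Let $\mathcal M$ consist of all Bernoulli bandits whose means are among these levels and in which at least $K/2$ arms have mean $3/4$. An arm is a correct answer if its mean is at least $1/2$. Then (3) holds with $\kappa=\ln3$. Since $(J+1)^{K/2}\le|\mathcal M|\le(J+1)^K$, we have $\ln|\mathcal M|\ge K$ and $\ln\ln|\mathcal M|\le2J$.

To bound $\rho^*$, fix $Q$. If some arm has mean at least $5/8$ under $Q$, let $p$ be the point mass on that arm. By (6), the arm is correct for every $M$ with $d_p^2(M,Q)\le1/128$. If there is no such arm, let $p$ be uniform. Then every $M\in\mathcal M$ has $d_p^2(M,Q)>1/128$, and any answer will do. Hence $\rho^*\ge1/128$.

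Now consider an algorithm with budget $T\ge K$ and error probability at most $\delta$. Let $b=\lceil2T/K\rceil\le3T/K$, and define
$$j(n)=\min\big\{J,\ \min\{j\ge0:n\le2^jb\}\big\}.$$
In the reference environment, the $n$-th pull of any arm has mean $\mu_{j(n)}$.

The weak test $\Psi$ names the following model. The arm returned by the algorithm gets mean $1/4$. Every other arm gets mean $\mu_{j(n)}$, where $n$ is its total number of pulls. Fewer than $K/2$ arms are pulled more than $b$ times, and $K$ is even, so this model belongs to $\mathcal M$. The algorithm's answer is wrong for it.

For Bernoulli distributions with means $\mu,\mu'\in[1/4,3/4]$, we have $H^2\le2(\mu-\mu')^2$. Consider an arm with $n$ pulls that is assigned the level $j=j(n)$. If $j=0$, it contributes nothing to the sum in Lemma 10. Otherwise $n>2^{j-1}b$, and it contributes at most
$$\sum_{i<j}2^ib\,\frac{(j-i)^2}{2J^2}\le\frac{3\cdot2^jb}{J^2}\le\frac{6n}{J^2}.$$
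This covers the returned arm too, unless that arm has at most $2^{J-1}b$ pulls. In that case it contributes at most $2^{J-2}b\le T/J^2$.

Lemma 10 therefore applies with $k=|\mathcal M|$, $q=1$ and $B=7T/J^2$. For $L\ge5\ln|\mathcal M|$ it yields
$$T\ge\frac{J^2}{63}\Big(\frac L{\ln3}-2\ln|\mathcal M|\Big)\ge\frac{J^2L}{125}.$$
The right-hand side exceeds $K$. Budgets below $K$ are then impossible as well, since they could be padded to $K$. The theorem follows from $J\ge\frac12\ln\ln|\mathcal M|$. ∎

## 4 Conclusion

Under the assumptions of Corollary 11, the DEC at squared radius $\ln(1/\delta)/T$ determines the minimax regret up to constants and an additive $\sqrt{T\ln(1/\delta)}$. No separate measure of estimation complexity is needed once $\delta\le1/N$. For pure exploration on a fixed budget, the DEC is accurate up to a factor $(\ln\ln|\mathcal M|)^2$, and in general no better.

Our upper and lower bounds do not match when $\ln(1/\delta)$ is much smaller than $\ln N$. The examples after (1) show that the DEC alone cannot give the answer in that range. It also remains open which quantity should replace the Hellinger DEC when likelihood ratios are unbounded.

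## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- R. Bongole, A. Zamani, T. J. Oechtering and M. Skoglund. Minimax quantile lower bounds for interactive statistical decision making with privacy. arXiv:2606.23096, 2026.
- F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin and Y. Xu. Assouad, Fano, and Le Cam with interaction: a unifying lower bound framework and characterization for bandit learnability. *NeurIPS*, 2024.
- F. Chen and A. Rakhlin. Decision making in changing environments: robustness, query-based learning, and differential privacy. *COLT*, 2025.
- R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.
- Q. Di, Q. Zhao, K. Ji and Q. Gu. Decision-entropy modulus: sharp complexity characterizations for offline bandits. arXiv:2612.44285, 2026.
- D. J. Foster, N. Golowich and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.
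- D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. J. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.
- S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. *NeurIPS*, 2016.
- M. Glasgow and A. Rakhlin. Tight bounds for γ-regret via the decision-estimation coefficient. arXiv preprint, 2023.
- X.-Y. Gong and M. Sellke. Asymptotically optimal quantile pure exploration for infinite-armed bandits. *NeurIPS*, 2023.
- O. Grossman and D. Moshkovitz. Amplification and derandomization without slowdown. *FOCS*, 2016.
- D. van der Hoeven, J. Olkhovskaia and T. van Erven. Nearly minimax discrete distribution estimation in Kullback-Leibler divergence with high probability. arXiv preprint, 2025.
- J. Komiyama, T. Tsuchiya and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*, 2022.
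- T. Lattimore and A. György. Mirror descent and the information ratio. *COLT*, 2021.
- T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.
- H. Liu, C.-Y. Wei and J. Zimmert. Decision making in hybrid environments: a model aggregation approach. *COLT*, 2025.
- T. Ma, K. A. Verchand and R. J. Samworth. High-probability minimax lower bounds. arXiv preprint, 2024.

## Appendix A Additional Proofs for Section 2

**Proof of Lemma 3.** For $j\ge0$ let $\rho_j=2^j\rho$. Since $D(\rho_j)>\operatorname{dec}(\rho_j)$, there is a distribution $p_j$ such that
$$g^M(p_j)\le D(\rho_j)\qquad\text{for all }M\in\mathcal M\cup\{Q\}\text{ with }d_{p_j}^2(M,Q)\le\rho_j .$$
Let $j$ be the least index for which some $M_0\in\mathcal M_v$ has $d_{p_j}^2(M_0,Q)\le\rho_j$. It exists because squared distances are at most 2. By (6),
$$f^Q(p_j)\ge f^{M_0}(p_j)-\sqrt{\rho_j}\ge v-2D(\rho_j)\ge v-2\Gamma\rho_j .$$
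Note also that $\sqrt x\le D(x)\le\Gamma x$ for $x\ge\rho$. Hence, for all $p$ and $M$,
$$f^Q(p)-f^M(p)\le d_p(M,Q)\le\Gamma\max\{\rho,d_p^2(M,Q)\}.\tag{11}$$

If $j=0$, the last two displays prove the lemma with $p=p_0$.

If $j\ge1$, take $p=p_{j-1}$. Since $g^Q(p)\le\Gamma\rho_{j-1}$ and $f_*^Q\ge f^Q(p_j)$, we get $f^Q(p)\ge v-5\Gamma\rho_{j-1}$. By the minimality of $j$, every $M\in\mathcal M_v$ has $d_p^2(M,Q)>\rho_{j-1}\ge\rho$. Then (11) gives $v-f^M(p)\le6\Gamma d_p^2(M,Q)$. ∎

**Proof of Lemma 4.** Write $\mathcal C=\mathcal C_1\cup\dots\cup\mathcal C_N$ with nonempty convex sets $\mathcal C_i$, allowing repetitions. Fix a probability vector $w\in\mathbb R^N$. For an array $z=(z_i(\pi,o))$ with entries in $[1/2,2]$, define
$$G(p,z;i,M)=\sum_{\pi,o}p(\pi)M(o\mid\pi)\Big(2-\frac1{z_i(\pi,o)}-\sum_jw_jz_j(\pi,o)\Big).$$
We first show that some pair $(p,z)$ satisfies
$$v-f^M(p)-8\gamma G(p,z;i,M)\le\alpha\qquad\text{for all $i$ and all }M\in\mathcal C_i.\tag{12}$$

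Change variables to $p$ and $y_i(\pi,o)=p(\pi)z_i(\pi,o)$, which range over a compact polytope. The left-hand side of (12) is continuous and convex in these variables. Indeed, its only nonlinear terms are nonnegative multiples of $p(\pi)^2/y_i(\pi,o)$, read as zero when $p(\pi)=0$.

By compactness, it suffices to satisfy any finite set of the constraints. By the minimax theorem, it then suffices to satisfy their average under an arbitrary finitely supported distribution on pairs $(i,M)$. The constraints are affine in $M$ and each $\mathcal C_i$ is convex. We may therefore assume that this distribution gives mass $\nu_i$ to a single pair $(i,M_i)$ for each $i$.

Let $Q=\sum_i\nu_iM_i$, and take $p$ from the hypothesis of the lemma. The average of $G$ equals
$$\sum_\pi p(\pi)\sum_{i,o}\Big[a\Big(1-\frac1{z_i(\pi,o)}\Big)+b\big(1-z_i(\pi,o)\big)\Big],\qquad a=\nu_iM_i(o\mid\pi),\quad b=w_iQ(o\mid\pi).$$
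Choose $z_i(\pi,o)$ to be $\sqrt{a/b}$ clipped to $[1/2,2]$, and arbitrarily if $a=b=0$. Without clipping, the bracket equals $(\sqrt a-\sqrt b)^2$. If $a\ge4b$, it equals $a/2-b\ge\frac12(\sqrt a-\sqrt b)^2$. The case $b\ge4a$ is symmetric.

The inner sum is thus at least $h^2/2$, where $h$ is the Hellinger distance between the distributions $\nu_iM_i(o\mid\pi)$ and $w_iQ(o\mid\pi)$ on pairs $(i,o)$. Marginalizing gives $H(\nu,w)\le h$. By the triangle inequality,
$$\Big(\sum_i\nu_iH^2\big(M_i(\pi),Q(\pi)\big)\Big)^{1/2}\le h+H(w,\nu)\le2h .$$
So the average of $G$ is at least $\frac18\sum_i\nu_id_p^2(M_i,Q)$. The averaged constraint now follows from the choice of $p$, which proves (12).

The algorithm starts from uniform weights $w_1$. In round $t$ it takes $(p_t,z_t)$ satisfying (12) for $w_t$, draws $\pi_t$ from $p_t$, and sets
$$w_{t+1,i}\propto w_{t,i}\,z_{t,i}(\pi_t,o_t).$$
Let the true model $M$ lie in $\mathcal C_i$, and let $G_t=G(p_t,z_t;i,M)$, computed with the weights $w_t$. By the AM–GM inequality,
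$$\sqrt{\frac{w_{t,i}}{w_{t+1,i}}}\le\frac12\Big(\frac1{z_{t,i}(\pi_t,o_t)}+\sum_jw_{t,j}z_{t,j}(\pi_t,o_t)\Big).$$
The right-hand side has conditional mean $1-G_t/2\le e^{-G_t/2}$. Hence
$$w_{t+1,i}^{-1/2}\exp\Big(\frac12\sum_{s\le t}G_s\Big)$$
is a nonnegative supermartingale that starts at $\sqrt N$. By Ville's inequality, with probability at least $1-\eta$ we have $\sum_{s\le t}G_s\le\ln N+2\ln(1/\eta)$ for all $t$. Summing (12) over the rounds finishes the proof. ∎

**Proof of Lemma 5.** By Bayes' rule,
$$Y_t=\prod_{s\le t}\frac{\widehat M_s(o_s\mid\pi_s)}{M(o_s\mid\pi_s)}\ge\frac1{|\mathcal M|}.$$
The square root of the $s$-th factor has conditional mean $1-d_{p_s}^2(M,\widehat M_s)/2$. Therefore
$$\sqrt{Y_t}\,\exp\Big(\frac12\sum_{s\le t}d_{p_s}^2(M,\widehat M_s)\Big)$$
is a nonnegative supermartingale that starts at 1. Ville's inequality gives the claim. ∎

## Appendix B Additional Proofs for Section 3

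**Proof of Lemma 10.** Let $\lambda=1/\kappa\le1$ and $\varphi(x)=x^{1+\lambda}-1-(1+\lambda)(x-1)$. We claim that
$$\varphi(x)\le9(\sqrt x-1)^2\qquad\text{for }0\le x\le e^\kappa .$$
For $x\le4$, the inequality $x^\lambda\le1+\lambda(x-1)$ gives $\varphi(x)\le(x-1)^2\le9(\sqrt x-1)^2$. For $4\le x\le e^\kappa$, we have $x^\lambda\le e$, so $\varphi(x)\le2x\le8(\sqrt x-1)^2$.

Let $\mathbb Q$ be the law of the transcript in the reference environment. By the pigeonhole principle, there is a model $M$ for which the event $E=\{\Psi=M\}$ has $\mathbb Q(E)\ge q/k$.

By (3), the distributions $Q_t$ and $M(\pi_t)$ have the same support, and their ratio is at most $e^\kappa$. Applying the claim to this ratio and averaging under $M(\pi_t)$ gives
$$\sum_oQ_t(o)\Big(\frac{Q_t(o)}{M(o\mid\pi_t)}\Big)^\lambda\le1+9H^2\big(Q_t,M(\pi_t)\big).$$
Let $Z=\prod_{t\le T}Q_t(o_t)/M(o_t\mid\pi_t)$, which is the likelihood ratio of $\mathbb Q$ to $\mathbb P_M$. Iterating the last display over the rounds yields
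$$\mathbb E_{\mathbb Q}\Big[Z^\lambda\exp\Big(-9\sum_{t\le T}H^2\big(Q_t,M(\pi_t)\big)\Big)\Big]\le1,$$
and hence $\mathbb E_{\mathbb Q}[Z^\lambda\mathbf 1_E]\le e^{9B}$. Since $\mathbb P_M(E)=\mathbb E_{\mathbb Q}[Z^{-1}\mathbf 1_E]$, Hölder's inequality gives
$$\mathbb Q(E)^{1+\lambda}\le\mathbb E_{\mathbb Q}[Z^\lambda\mathbf 1_E]\;\mathbb P_M(E)^\lambda\le e^{9B}\,\mathbb P_M(E)^\lambda .$$
The lemma follows because $\mathbb Q(E)^{1+\lambda}\ge(q/k)^2$. ∎
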